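\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\newcommand{\I}{\mathbb{I}}
\newcommand{\HS}{\mathrm{HS}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Cov}{Cov}

\title{\bf The exact tail condition for bootstrapping the energy detector of strict stationarity with i.i.d.\ data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how heavy the tails may be when the monitoring procedure of Lee, Meintanis and Pretorius is run with the energy weight of exponent $a\in(0,2)$. The observations are i.i.d.\ and non-constant, $T$ of them are used for training and $LT$ are monitored. With a non-random mean block length of at most $T^{1-\kappa}$, $\kappa>0$, the stationary bootstrap is asymptotically exact at every level if and only if $\min(|X_1|,|X_2|)^a$ lies in the domain of attraction of the normal law. For Cauchy data this means $a\le1$. When the condition fails, the upper limit of the false alarm probability exceeds the nominal level by a factor that diverges as the level tends to zero. Over all i.i.d.\ laws, no critical value computed from the training data has a worst-case asymptotic false alarm probability below $L/(L+1)$, and this bound is attained.
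\end{abstract}

\section{Introduction}

Moment assumptions sit uneasily with the notion of strict stationarity, which is most needed for series whose moments may not exist. This is one reason for basing inference on the empirical characteristic function (ECF). In the sequential framework of Chu, Stinchcombe and White (1996), Lee, Meintanis and Pretorius (2019), henceforth LMP, monitor a weighted $L^2$ distance between ECFs of $m$ consecutive observations. Their critical value comes from the stationary bootstrap of Politis and Romano (1994), applied to the training data alone. Besides a Gaussian weight they propose the energy weight of Sz\'ekely and Rizzo (2005), which has an exponent $a\in(0,2)$. They report similar results for the two weights in a simulation study that includes i.i.d.\ Cauchy data. The energy weight is, however, not covered by their theory, and it makes the statistic an unbounded function of the data.

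Existing theory for energy statistics imposes moments. Matteson and James (2014) assume $E|X|^a<\infty$ in retrospective change-point analysis. Bootstrap theorems for degenerate $V$-statistics require at least an integrable diagonal, which amounts to the same condition; see Arcones and Gin\'e (1992) and Leucht and Neumann (2013). For monitoring, Boniece, Horv\'ath and Trapani (2026) allow serial dependence and require more than $2a$ moments, while Zhang, Kutta and Shao (2026) avoid moments by passing to a bounded kernel. The condition $E|X|^a<\infty$ is also necessary for the usual central limit theorem in the underlying Hilbert space. In a retrospective test with i.i.d.\ data one can avoid the issue by permuting the whole sample, but a monitoring threshold has to be set before that sample is complete.

In this paper we find the exact range of validity of the LMP procedure with the energy weight, for i.i.d.\ data, closed-end monitoring and non-random block lengths that are smaller than the training size by a power. The range is strictly larger than $E|X|^a<\infty$, and it is governed by the \emph{smaller of two} observations: the bootstrap works if and only if $\min(|X_1|,|X_2|)^a$ is attracted to the normal law. This holds for every order $m$ and every boundary exponent $\gamma\in[0,1/2)$. Outside that range we bound the false alarm probability from below. We also show that no other use of the training data can restore the level for all i.i.d.\ laws.

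The model for such a characterization is the bootstrap of the sample mean, studied by Athreya (1987), Gin\'e and Zinn (1989) and Hall (1990). There the relevant domain of attraction concerns a single observation. The closest results on the null distribution are those of Cs\"org\H{o} and Horv\'ath (1988) and del Barrio, Gin\'e and Utzet (2005), who obtain limit laws with divergent centring for weighted integrals of univariate empirical and quantile processes. We know of no earlier necessary and sufficient condition for bootstrapping an energy statistic.

Sections 2 and 3 recall the statistic and the stopping rule. Section 4 gives a Gaussian approximation that does not need $E|X|^a<\infty$. The characterization and the lower bounds are in Section 5, and Section 6 concludes. All proofs are collected in the Appendix.

\section{ECF statistics}

Let $X_1,X_2,\ldots$ take values in $\mathbb R^d$; LMP have $d=1$. Fix $m\ge1$ and let $\Upsilon_j=(X_{j-m+1}',\ldots,X_j')'$. With $X_1,\ldots,X_T$ as training data, the distance monitored is
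\[
D_{T,t}=\int_{\mathbb R^{md}}|\widehat\psi_T(u)-\widehat\psi_{T+t}(u)|^2w(u)\,du,\qquad
\widehat\psi_J(u)=\frac1{J-m+1}\sum_{j=m}^Je^{iu'\Upsilon_j}.
\]
Throughout, $w(u)$ is a constant multiple of $|u|^{-(md+a)}$, where $0<a<2$ and $|\cdot|$ is the Euclidean norm. The constant does not affect the procedure, and we choose it so that $\int|e^{iu'x}-1|^2w(u)\,du=|x|^a$.

Let $H$ be the space $L^2(w)$ of complex functions, regarded as a real Hilbert space with norm $\|\cdot\|$. Let $\phi(x)\in H$ be the function $u\mapsto e^{iu'x}-1$. Then
\begin{equation}\label{kernel}
\|\phi(x)-\phi(y)\|^2=|x-y|^a,\qquad
2\langle\phi(x),\phi(y)\rangle=|x|^a+|y|^a-|x-y|^a .
\end{equation}

\section{Detector statistics and stopping rule}

Fix $\gamma\in[0,1/2)$ and an integer $L\ge1$, and put $n=T-m+1$, $N=(1+L)T$ and $s_L=L/(1+L)$. With $q(\theta)=(1+\theta)^{1-\gamma}\theta^\gamma$, the detector of LMP is
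\begin{equation}\label{detector}
\Delta_{T,t}=\frac{(n+t)^2D_{T,t}}{n\,q^2(t/T)}
=\frac1{n\,q^2(t/T)}\Big\|\sum_{j=m}^Nc_j(t)\phi(\Upsilon_j)\Big\|^2 .
\end{equation}
Here $c_j(t)=-t/n$ for $j\le T$, $c_j(t)=1$ for $T<j\le T+t$, and $c_j(t)=0$ otherwise. Note that $\sum_jc_j(t)=0$ and $q(\theta)\ge\max(\theta,\theta^\gamma)$.

Monitoring stops at the first $t\le LT$ at which $\Delta_{T,t}$ exceeds a critical value $c$. An alarm therefore occurs exactly when
\[
M_T:=\max_{1\le t\le LT}\Delta_{T,t}>c .
\]

\section{Asymptotics}

Write $R_j=|X_j|^a$ and $R=R_1$, and define
\[
v^2(x)=E\min(R_1,R_2,x)^2=2\int_0^xy\,P(R>y)^2\,dy .
\]
Since $v^2(x)\ge x^2P(R>x)^2$, the numbers
\[
\varrho^+=\limsup_{x\to\infty}\frac{xP(R>x)}{v(x)},\qquad
\varrho^-=\liminf_{x\to\infty}\frac{xP(R>x)}{v(x)}
\]
lie in $[0,1]$. We use the following conditions.
\begin{description}
\item{\bf (C1)} The $X_j$ are i.i.d.\ and not almost surely constant.
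\item{\bf (C2)} $\varrho^+=0$.
\end{description}
For $Z=\min(R_1,R_2)$, condition (C2) says that $x^2P(Z>x)=o(EZ^2\I\{Z\le x\})$. This is L\'evy's criterion for $Z$ to lie in the domain of attraction of the normal law, in which we include constants. It holds whenever $xP(R>x)\to0$, and in particular when $ER<\infty$.

For $z>0$ let $\widetilde X_j=X_j\min\{1,(z/R_j)^{1/a}\}$, so that $|\widetilde X_j|^a=\min(R_j,z)$. A tilde marks quantities computed from these clipped observations. Let
\[
\Gamma_z=\sum_{|h|<m}\Cov\big(\phi(\widetilde\Upsilon_j),\phi(\widetilde\Upsilon_{j+h})\big),\qquad j\ge2m,
\]
be the long-run covariance operator. Its trace determines the location of the detector, and its Hilbert--Schmidt norm determines the spread.

\medskip
{\bf Lemma 1}. {\it Under (C1) and (C2), the ratio $\|\Gamma_z\|_{\HS}/v(z)$ stays bounded away from $0$ and $\infty$ as $z\to\infty$. If moreover $ER=\infty$, then $\tr\Gamma_z/v(z)\to\infty$.}

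\medskip
{\bf Theorem 1}. {\it Under (C1) and (C2) there are levels $z_T\to\infty$ with
\begin{equation}\label{levels}
TP(R>z_T)\to0,\qquad \frac{z_T}{Tv(z_T)}\to0 .
\end{equation}
For any such levels, let $W_T$ be a Brownian motion in $H$ with covariance $\Gamma_{z_T}$, and put $M_T^G=\sup_{0<s\le s_L}s^{-2\gamma}\|W_T(s)\|^2$. Then
\[
\sup_x\big|P(M_T\le x)-P(M_T^G\le x)\big|\to0 .
\]}

{\bf Remark 1}. {\it The proof gives $M_T=s_L^{1-2\gamma}\tr\Gamma_{z_T}+O_P(v(z_T))$. If (C2) holds and $ER=\infty$, then $M_T\to\infty$ in probability by Lemma 1, so every fixed critical value fails. A valid calibration must then reproduce a divergent centring up to an error $o_P(v(z_T))$.}

\section{The resampling procedure}

The stationary bootstrap with mean block length $1/p$ can be described by a Markov chain of labels. Let $I_1$ be uniform on $\{1,\ldots,T\}$. With probability $1-p$ put $I_{j+1}=I_j+1$ modulo $T$, and otherwise \emph{restart} the chain at a new uniform label. Let $M_T^*$ be the value of $M_T$ computed from $X_{I_1},\ldots,X_{I_N}$. The critical value and its false alarm probability are
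\[
\hat c_\alpha=\inf\{c:P(M_T^*\le c\mid X_1,\ldots,X_T)\ge1-\alpha\},\qquad
\pi_T(\alpha)=P(M_T>\hat c_\alpha).
\]
\begin{description}
\item{\bf (C3)} $p=p_T\in(0,1]$ is non-random, and $Tp_T\ge T^\kappa$ for some $\kappa\in(0,1]$ and all large $T$.
\end{description}
This covers Efron's bootstrap, fixed mean block lengths, and the customary order $T^{1/3}$.

\medskip
{\bf Theorem 2}. {\it Under (C1) and (C3) the following are equivalent:
\begin{enumerate}
\item[(i)] condition (C2) holds;
\item[(ii)] $\sup_x|P(M_T^*\le x\mid X_1,\ldots,X_T)-P(M_T\le x)|\to0$ in probability;
\item[(iii)] $\pi_T(\alpha)\to\alpha$ for every $\alpha\in(0,1)$;
\item[(iv)] $\limsup_T\pi_T(\alpha)\le\alpha$ for every $\alpha\in(0,1)$.
\end{enumerate}}

Necessity is a consequence of the following lower bound.

\medskip
{\bf Theorem 3}. {\it For each $\beta\in(2\gamma,1)$ there is $c>0$, depending only on $d,m,a,\gamma,L$ and $\beta$, such that under (C1) and (C3), for every $\alpha\in(0,1)$,
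\[
\limsup_{T\to\infty}\pi_T(\alpha)\ge c\varrho^+\alpha^\beta,\qquad
\liminf_{T\to\infty}\pi_T(\alpha)\ge c\varrho^-\alpha^\beta .
\]}

{\bf Remark 2}. {\it (a) If $P(|X_1|>x)$ is regularly varying with index $-\nu$, Karamata's theorem gives $\varrho^+=\varrho^-=\{\max(1-\nu/a,0)\}^{1/2}$. The bootstrap is then valid if and only if $a\le\nu$, whatever the slowly varying factor. For the Cauchy design DGP.S7 of LMP it is valid at the classical exponent $a=1$, although $M_T$ diverges, and it is invalid for every $a>1$.

(b) For $\gamma=0$ the alternative is stark. Either every level is asymptotically exact, or $\limsup_T\pi_T(\alpha)$ exceeds any given positive power of $\alpha$ once $\alpha$ is small enough.}

\medskip
One might hope to remove the tail condition by subsampling, by a spectral approximation, or by a data-driven block length such as that of Politis and White (2004), which LMP use. The next result, in the spirit of Bahadur and Savage (1956), gives the best guarantee that any such method can offer.

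\medskip
{\bf Theorem 4}. {\it For every sequence of real-valued statistics $\hat c_T=\hat c_T(X_1,\ldots,X_T)$ there is a law satisfying (C1), not depending on $T$, under which
\[
\liminf_{T\to\infty}P(M_T>\hat c_T)\ge\frac L{L+1}.
\]
The choice $\hat c_T=4mT^2\max_{j\le T}R_j$ gives $P(M_T>\hat c_T)\le L/(L+1)$ for every i.i.d.\ law and every $T\ge m$.}

\medskip
For the horizons $L=1,2,3$ studied by LMP, this bound is $1/2$, $2/3$ and $3/4$. The rule in the second statement serves only to show that the constant is exact.

\section{Conclusion}

For i.i.d.\ data and block lengths satisfying (C3), the closed-end LMP procedure with the energy weight keeps all its levels exactly under (C2). This range goes beyond the Hilbert space central limit theorem and includes Cauchy data with $a=1$. Outside it, one observation larger than anything in the training sample causes too many alarms at small levels, and no threshold fixed after training protects against this for all laws. The lower bounds apply to every null hypothesis that contains the i.i.d.\ laws concerned. We have not proved sufficiency for serially dependent data, data-driven block lengths or open-end monitoring.

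\section{Appendix}

We condition on the resampling labels and treat the data as random. We also use two resamples at once, a device of Hoeffding (1952); see B\"ucher and Kojadinovic (2019). The other tools we borrow are colouring of dependency graphs (Janson, 2004), decoupling by random selectors (Bourgain and Tzafriri, 1987), and Gaussian interpolation under local dependence (R\"ollin, 2013).

Constants $K$ depend only on $d,m,a,\gamma,L$ and on the orders of the moments involved. For independent centred variables $\xi_j$ and $r>1$ we use
\begin{equation}\label{ros}
E\max_k\Big\|\sum_{j\le k}\xi_j\Big\|^r\le K\sum_jE\|\xi_j\|^r+K\,\I\{r>2\}\Big(\sum_jE\|\xi_j\|^2\Big)^{r/2}.
\end{equation}
For $r\ge2$ this is Rosenthal's inequality in Hilbert space (Pinelis, 1994). For $r<2$ we need only real variables, and it follows from von Bahr and Esseen (1965) and Doob's inequality.

In Lemmas A.1--A.4 we assume (C1) and (C3), but not (C2). There $T\to\infty$ along some sequence, and $z=z_T$ and $V=V_T$ are positive numbers with
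\begin{equation}\label{standing}
v(z)\le V,\qquad \varepsilon:=\frac z{TV}\le A:=10(1+L).
\end{equation}
We write $\Gamma=\Gamma_z$ and $b=E\min(R,z)$.

\medskip
{\bf Lemma A.1}. {\it Let $\Upsilon$ consist of $m$ clipped observations, with repetitions allowed. Let $Y=\phi(\Upsilon)-E\phi(\Upsilon)$ have covariance operator $C$. Then, for $r>1$,
\[
\|Y\|^2\le Kz,\qquad E\|Y\|^2\le Kb,\qquad E\|Y\|^{2r}\le Kz^{r-1}V,\qquad \|C\|_{\HS}\le Kv(z).
\]
Moreover $b\le KV\sqrt{\log T}$. Only this last bound uses $\varepsilon\le A$.}

\medskip
{\bf Proof}. Since $a<2$, the variable $\|\phi(\Upsilon)\|^2=|\Upsilon|^a$ is at most a sum of $m$ variables distributed as $\min(R,z)$. This gives the first two bounds. For $y\le z$ we have $yP(R>y)\le v(y)\le V$, so $E\min(R,z)^r\le rz^{r-1}V/(r-1)$, which gives the third. By the Cauchy--Schwarz inequality,
\[
b\le \frac zT+\int_{z/T}^zP(R>y)\,dy\le AV+V\sqrt{\log T}.
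\]

Put $\chi=\min(1,1/a)>1/2$. For $|y|\le|x|$, (\ref{kernel}) yields $|\langle\phi(x),\phi(y)\rangle|\le K|y|^{a\chi}|x|^{a(1-\chi)}$, by subadditivity if $a\le1$ and by the mean value theorem if $a>1$. Let $u_i=2^iP(2^i<|\Upsilon|^a\le2^{i+1})$ for $i\in\mathbb Z$, and let $\Upsilon^\circ$ be an independent copy of $\Upsilon$. As $0\le C\le E\,\phi(\Upsilon)\otimes\phi(\Upsilon)$,
\[
\|C\|_{\HS}^2\le E\langle\phi(\Upsilon),\phi(\Upsilon^\circ)\rangle^2
\le K\sum_{i\le j}2^{-(2\chi-1)(j-i)}u_iu_j\le K\sum_iu_i^2 .
\]
The last sum is at most $K\int_0^\infty yP(|\Upsilon|^a>y)^2dy$. This is at most $Kv^2(z)$, because $P(|\Upsilon|^a>y)\le mP(\min(R,z)>y/m)$. \hfill$\Box$

\medskip
When $\Upsilon$ has no repetitions, $0\le\Gamma\le(2m-1)C$. Hence
\begin{equation}\label{gamma}
\tr\Gamma\le Kb,\qquad \|\Gamma\|_{\HS}\le Kv(z).
\end{equation}

Consider now three series of length $N$, indexed by $\sigma=0,1,2$. Series $0$ has the labels $1,\ldots,N$. Series $1$ and $2$ have independent chains of bootstrap labels. A \emph{window} $j$ consists of $m$ consecutive positions in one series, and $c_j(t)$ is the coefficient of its last position. Let $\mathcal E_j$ be its set of labels. Write $j\sim l$ if $\mathcal E_j\cap\mathcal E_l\ne\emptyset$, and let $d_j$ count the windows $l\sim j$ in all three series, including $j$ itself.

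The subscript $I$ denotes conditioning on all labels. Let $\widetilde\Upsilon_j$ be the vector of clipped observations in window $j$, and put
\[
Y_j=\phi(\widetilde\Upsilon_j)-E_I\phi(\widetilde\Upsilon_j),\qquad
U^\sigma(t)=n^{-1/2}\sum_{j\text{ in series }\sigma}c_j(t)Y_j ,
\]
\[
Q^\sigma(t)=\|U^\sigma(t)\|^2-E_I\|U^\sigma(t)\|^2 .
\]
Given the labels, Lemma A.1 applies to each $Y_j$ and its covariance $C_j$, and families of windows with disjoint label sets are independent.

\medskip
{\bf Lemma A.2}. {\it Write $\theta=t/T$ and $\theta'=t'/T$.
\begin{enumerate}
\item[(a)] $Ed_j^r\le K$ for every $r$. Hence $d_{\max}:=\max_jd_j=O_P(T^\delta)$ for every $\delta>0$.
\item[(b)] For large $T$ and all $t,t'\le LT$, the trace norm of
\[
\Cov_I\big(U^\sigma(t),U^{\sigma'}(t')\big)-\I\{\sigma=\sigma'\}\{\min(\theta,\theta')+\theta\theta'\}\Gamma
\]
has expectation at most $KbT^{-\kappa/4}$.
\item[(c)] $\max_{t\le LT}\big|E_I\|U^\sigma(t)\|^2-\theta(1+\theta)\tr\Gamma\big|=O_P(bT^{-\kappa/16})$.
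\end{enumerate}}

{\bf Proof}. (a) From state $x$, a chain is at label $i$ after $h$ steps with probability at most $\I\{x+h\equiv i \bmod T\}+1/T$. Its expected number of visits to $i$ within $N$ steps is thus at most $2L+4$, from any state. By the Markov property, the $r$th moment of that number is at most $r!(2L+4)^r$ for integer $r$. The same holds for the reversed chain, which moves by $-1$ between restarts. So the total number of occurrences of the label at any given position has bounded moments. Each occurrence belongs to at most $m$ windows, and (a) follows.

(b) The operator $\Cov_I(Y_j,Y_l)$ depends only on the pattern of coincidences among the $2m$ labels. It vanishes unless $j\sim l$, and its trace norm is at most $Kb$. Let $\ell=\lceil T^{1-\kappa/2}\rceil$. Call two windows \emph{close} if they lie in one series with end positions at most $\ell$ apart, and \emph{distant} otherwise.

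Two distinct positions of a chain that are less than $T$ apart share their label with probability at most $1/T$. The expected number of close pairs whose pattern differs from that in series $0$ is therefore at most $K\ell$. Since $\sum_jc_j(t)c_j(t')=\min(t,t')+tt'/n$, and $j\mapsto c_j(t)$ has at most two jumps, the close pairs produce the stated multiple of $\Gamma$ with expected error at most $Kb\ell/T$.

Distant pairs within series $0$ contribute nothing. Suppose then that $j$ runs through a bootstrap series. Fix one of the finitely many patterns in which the two windows share a label, and let $f_{jl}$ be its indicator. It suffices to show that
\[
F=\sum_{j,l\text{ distant}}c_j(t)c_l(t')f_{jl}\quad\text{satisfies}\quad EF^2\le KT\ell .
\]
Given a restart in each gap between them, pairwise distant windows are independent and have their unconditional laws. A gap contains no restart with probability at most $\delta_T=(1-p)^{\ell-m}$, which by (C3) is smaller than any power of $1/T$.

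For fixed $l$, it follows that $Ef_{jl}$ is within $K\delta_T$ of a number that is at most $m^2/T$ and does not depend on $j$. As $\sum_jc_j(t)=0$ and at most $2\ell+1$ values of $j$ are omitted, $|EF|\le K\ell$. Similarly, $|\Cov(f_{jl},f_{j'l'})|\le K\delta_T$ unless one of $j,l$ is close to one of $j',l'$. Using $\sum_lf_{jl}\le d_j$ and $\sum_jf_{jl}\le d_l$, the remaining covariances sum in absolute value to at most
\[
4\sum_{i,i'\text{ close}}\{E(d_id_{i'})+Ed_i\,Ed_{i'}\}\le KT\ell .
\]

(c) Apply (b) at $\lceil T^{\kappa/8}\rceil$ evenly spaced times. Changing $t$ by one changes $E_I\|U^\sigma(t)\|^2$ by at most $Kb\,d_{\max}/T$. Now use (a) and (\ref{gamma}). \hfill$\Box$

\medskip
Colour the windows greedily with positive integers, so that distinct windows of one colour have disjoint label sets and window $j$ has colour at most $d_j$. Let $n_k(J)$ be the number of windows of colour $k$ in a fixed set $J$. By Lemma A.2(a), for every fixed $s>0$,
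\begin{equation}\label{colour}
n_k(J)\le|J|,\qquad En_k(J)\le K|J|k^{-s}.
\end{equation}
The next lemma holds for each of the three series, and we drop $\sigma$.

\medskip
{\bf Lemma A.3}. {\it Put $\bar Q(t)=Q(t)/\{Vq^2(t/T)\}$.
\begin{enumerate}
\item[(a)] If $r>1$ and $2\gamma r<1$, then $E\max_{1\le t\le\eta T}|\bar Q(t)|^r\le K\eta^{1-2\gamma r}$ for $0<\eta\le L$.
\item[(b)] If $\varepsilon\to0$, then for every $\delta>0$,
\[
\lim_{h\to0}\limsup_TP\Big(\max_{|t-t'|\le hT}|\bar Q(t)-\bar Q(t')|>\delta\Big)=0 .
\]
\item[(c)] Uniformly in $1\le t\le LT$,
\[
\widetilde\Delta_{T,t}=\frac{\|U(t)\|^2}{q^2(t/T)}+o_P(V)
=\Big(\frac t{T+t}\Big)^{1-2\gamma}\tr\Gamma+V\bar Q(t)+o_P(V).
\]
\end{enumerate}}

{\bf Proof}. Let $\zeta_{jl}=\langle Y_j,Y_l\rangle-E_I\langle Y_j,Y_l\rangle$. For intervals $J,J'$ of windows, let $S_1(J,J')$ be the sum of $\zeta_{jl}$ over $j\in J$, $l\in J'$ with $j\sim l$, and let $S_2(J,J')$ be the sum over the other pairs. With $S=S_1+S_2$, $J_0=[m,T]$ and $J_t=(T,T+t]$ for $t\ge1$,
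\begin{equation}\label{split}
nQ(t)=S(J_t,J_t)-2(t/n)S(J_t,J_0)+(t/n)^2S(J_0,J_0).
\end{equation}

\emph{Pairs with a common label.} For any increasing sequence of sets $\mathcal P_t\subset J\times J$ and any $r>1$, we claim that
\begin{equation}\label{S1}
E\max_t\Big|\sum_{(j,l)\in\mathcal P_t,\ j\sim l}\zeta_{jl}\Big|^r\le K(TV)^r\,\frac{|J|}T\,\varepsilon^{(r-1)/2}.
\end{equation}
Group the pairs by their colours $(k,k')$. A window meets at most $m$ windows of any one colour. So a group has $n_*\le m\min\{n_k(J),n_{k'}(J)\}$ members, and each member shares a label with at most $4m^2$ members. The group therefore splits into at most $4m^2$ conditionally independent families. By Lemma A.1, $E_I|\zeta_{jl}|^r\le Kz^{r-1}V$ and $E_I\zeta_{jl}^2\le KzV$. Thus (\ref{ros}) bounds the conditional $r$th moment of the maximum for the group by
\[
Kn_*z^{r-1}V+K\I\{r>2\}(n_*zV)^{r/2}\le K(TV)^r(n_*/T)\,\varepsilon^{(r-1)/2}.
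\]
By (\ref{colour}), $En_*\le K|J|\max(k,k')^{-4r}$. Minkowski's inequality over $(k,k')$ gives (\ref{S1}).

\emph{Pairs without a common label.} For $r\ge2$ and $\omega=|J||J'|/T^2$, we claim that
\begin{equation}\label{S2}
E\max|S_2(J_*,J_*')|^r\le K(TV)^r\{\omega^{r/2}+\omega\varepsilon^{r/2-1}\},
\end{equation}
where the maximum is over subintervals $J_*\subset J$ and $J_*'\subset J'$. Give each label an independent fair bit. For $e=0,1$, let $Y_j^e=2^{|\mathcal E_j|}Y_j$ if all bits in $\mathcal E_j$ equal $e$, and $Y_j^e=0$ otherwise. The average of $\langle Y_j^0,Y_l^1\rangle$ over the bits is $\zeta_{jl}\I\{j\not\sim l\}$. By Jensen's inequality it suffices to bound $\langle\sum_{J_*}Y_j^0,\sum_{J_*'}Y_l^1\rangle$ for fixed bits.

Let $\Sigma$ be the sum of the $Y_j^0$ of colour $k$ in $J$, and $\Sigma'$ the sum of the $Y_l^1$ of colour $k'$ in $J'$. Put $n_1=n_k(J)$ and $n_2=n_{k'}(J')$. All these summands are conditionally independent. Doob's inequality, applied in each argument in turn, reduces the maximum to $E_I|\langle\Sigma,\Sigma'\rangle|^r$. For fixed $y$ with $\|y\|^2\le Kz$, (\ref{ros}) gives
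\[
E_I|\langle y,\Sigma'\rangle|^r\le K\{(n_2Vz)^{r/2-1}+z^{r-2}\}\sum_l\langle C_ly,y\rangle .
\]
Since $\tr(C_jC_l)\le KV^2$, any $Y_j$ that is conditionally independent of $\Sigma'$ satisfies
\begin{equation}\label{one}
E_I|\langle Y_j,\Sigma'\rangle|^r\le Kn_2V^2(TV)^{r-2}\varepsilon^{r/2-1}.
\end{equation}
Next, $B=\Cov_I\Sigma$ has $\|B\|_{\HS}\le Kn_1V$, so (\ref{ros}) also gives
\[
E_I\|B^{1/2}\Sigma'\|^r\le K(n_1n_2V^2)^{r/2}+Kn_1n_2V^2(n_1Vz)^{r/2-1}.
\]
Apply (\ref{ros}) to $\langle\Sigma,\Sigma'\rangle$ given $\Sigma'$, and insert the last two bounds. The result is the right side of (\ref{S2}) with $\omega_{kk'}=n_1n_2/T^2$ in place of $\omega$. By (\ref{colour}) and the Cauchy--Schwarz inequality, $E\omega_{kk'}^s\le K\omega^s(kk')^{-2r}$ for $s\ge1$. Minkowski's inequality gives (\ref{S2}).

(a) Let $t\le\theta T$. For the first term of (\ref{split}), use (\ref{S1}) and (\ref{S2}) with $|J|=|J'|\le\theta T$. When $r<2$, use (\ref{S2}) with exponent $2$ and Jensen's inequality. The other terms carry a factor at most $K\theta$, and for them we take $J=J'$ to be the whole series. This gives $E\max_{t\le\theta T}|Q(t)|^r\le K\theta V^r$. Sum over $\theta=2^{-i}\eta$, $i\ge0$, using $q(\theta)\ge\theta^\gamma$.

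(b) By (\ref{S1}), the contribution of $S_1$ to $Q$ is uniformly $o_P(V)$. By (\ref{S2}) with $r=4$, the oscillation of the contribution of $S_2$ over an interval of length $hT$ has fourth moment at most $K(h^2+h\varepsilon)V^4$. A union bound over $K/h$ such intervals proves the assertion for $Q/V$. The function $q^{-2}$ is Lipschitz on $[\eta,L]$, and (a) controls the times $t\le\eta T$.

(c) The difference in Lemma A.2(c) is also at most $K\theta b\,d_{\max}$. Take the geometric mean of the two bounds, with weights $1-2\gamma$ and $2\gamma$. After division by $q^2(\theta)$, the difference is then uniformly $O_P(bT^{-\delta})$ for some $\delta>0$. This is $o_P(V)$ by Lemma A.1. Since $\theta(1+\theta)/q^2(\theta)=\{\theta/(1+\theta)\}^{1-2\gamma}$, the second equality follows. In particular, $\max_t\|U(t)\|^2/q^2(t/T)=O_P(b+V)$.

Finally, $\widetilde\Delta_{T,t}=\|U(t)+e(t)\|^2/q^2(t/T)$, where $e(t)=n^{-1/2}\sum_jc_j(t)E_I\phi(\widetilde\Upsilon_j)$. All windows without a repeated label have the same conditional mean, and the expected number of other windows is at most $K$. As $\sum_jc_j(t)=0$, we get $\max_t\|e(t)\|/q(t/T)=O_P(b^{1/2}T^{\gamma-1/2})$. The effect of $e(t)$ on the detector is thus $O_P((b+V)T^{\gamma-1/2})=o_P(V)$. \hfill$\Box$

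\medskip
Let $W^0,W^1,W^2$ be independent Brownian motions with covariance $\Gamma$, independent of the data and the labels. Put $G^\sigma(t)=(1+t/T)W^\sigma(t/(T+t))$. These processes have the covariances that appear in Lemma A.2(b).

\medskip
{\bf Lemma A.4}. {\it Let $\varepsilon\to0$, fix $k_0$, and let $t_1,\ldots,t_{k_0}\le LT$. Then
\[
Eh\big((\|U^\sigma(t_i)\|^2/V)_{\sigma,i}\big)-Eh\big((\|G^\sigma(t_i)\|^2/V)_{\sigma,i}\big)\to0,
\]
uniformly over functions $h$ on $\mathbb R^{3k_0}$ whose absolute value and Lipschitz constant are at most one.}

\medskip
{\bf Proof}. By smoothing, we may assume that the derivatives of $h$ up to order three have a fixed bound. Constants may depend on this bound and on $k_0$. Collect the variables into vectors ${\bf U}=\sum_j\xi_j$ and ${\bf G}$ in $H^{3k_0}$. Each coordinate of $\xi_j$ is $T^{-1/2}Y_j$ times a bounded number. Put $F(x)=h((\|x_\iota\|^2/V)_\iota)$ and $[x,y]=\sum_\iota|\langle x_\iota,y_\iota\rangle|$. Then $\|D^2F(x)\|\le K(V^{-1}+V^{-2}\|x\|^2)$ and
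\begin{equation}\label{third}
|D^3F(x)(y_1,y_2,y_3)|\le\frac K{V^3}\prod_{i=1}^3[x,y_i]+\frac K{V^2}\sum_{\rm cyclic}[x,y_1]\,\|y_2\|\,\|y_3\| .
\end{equation}
For $Z=\vartheta^{1/2}{\bf U}+(1-\vartheta)^{1/2}{\bf G}$ and $0<\vartheta<1$, Gaussian integration by parts gives
\begin{equation}\label{interp}
2\frac d{d\vartheta}E_IF(Z)=\vartheta^{-1/2}\sum_jE_IDF(Z)(\xi_j)-E_I\tr\{D^2F(Z)\Cov{\bf G}\}.
\end{equation}

Obtain $Z^j$ from $Z$ by deleting the summands $\xi_i$ with $i\sim j$. Obtain $Z^{jl}$ by also deleting those with $i\sim l$. We make three Taylor expansions.
\begin{enumerate}
\item Expand $DF(Z)(\xi_j)$ about $Z^j$. The constant term has conditional mean zero, and the linear term is $\vartheta^{1/2}\sum_{l\sim j}D^2F(Z^j)(\xi_j,\xi_l)$.
\item Replace $Z^j$ by $Z^{jl}$. This is conditionally independent of $(\xi_j,\xi_l)$, so the pair may be replaced by an independent copy.
\item Replace $Z^{jl}$ by $Z$.
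\end{enumerate}
The first term on the right of (\ref{interp}) becomes $E_I\tr\{D^2F(Z)\Cov_I{\bf U}\}$, with an error of at most
\[
K\sum_{(j,l,i)}\sup E_I|D^3F(Z')(\eta_j,\eta_l,\eta_i)| .
\]
The sum is over triples with $l\sim j$ and with $i\sim j$ or $i\sim l$. Each $\eta$ is the corresponding $\xi$ or its copy. The supremum is over these choices and over $Z'=(1-\vartheta)^{1/2}{\bf G}+\sum_iw_i\xi_i$ with constants $w_i\in[0,1]$.

Let $n_k$ count all windows of colour $k$, and put $\Lambda=1+\sum_k(n_k/T)^{1/4}$. By (\ref{colour}), $\Lambda=O_P(1)$. For $r=2,4$,
\begin{equation}\label{bracket}
(E_I[Z',\eta_j]^r)^{1/r}\le K\Lambda d_jV(\varepsilon^{r/2-1}/T)^{1/r}.
\end{equation}
Indeed, the summands of $Z'$ that share no observation with $\eta_j$ are handled colour by colour with (\ref{one}). There are at most $d_j$ others, and each contributes at most $K(z^{r-1}V)^{1/r}/T$. For the Gaussian part, condition on $\eta_j$ and use $E_I\langle\Gamma Y_j,Y_j\rangle\le KV^2$ and $\langle\Gamma Y_j,Y_j\rangle\le KVz$.

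We also have $E_I\|\eta_j\|^4\le KV^2\varepsilon/T$. By (\ref{third}), (\ref{bracket}) and H\"older's inequality with exponents $2,4,4$, the error is at most
\[
K\Lambda^3\frac{\sqrt\varepsilon}T\sum_{(j,l,i)}d_jd_ld_i\le K\Lambda^3\frac{\sqrt\varepsilon}T\sum_jd_j^5=O_P(\sqrt\varepsilon).
\]
Here we used $\sum_jd_j(\sum_{l\sim j}d_l)^2\le\sum_j\sum_{l\sim j}d_j^2d_l^2\le\sum_jd_j^5$. By Lemma A.2(b), the two trace terms differ by $O_P(\{b/V+b^2/V^2\}T^{-\kappa/4})=o_P(1)$. Both bounds are uniform in $\vartheta$ and $h$. Integrate (\ref{interp}) and use the boundedness of $F$. \hfill$\Box$

\medskip
{\bf Proof of Lemma 1}. The upper bound is (\ref{gamma}). By (C2), the derivative of $\log v^2(x)$ is $o(1/x)$ almost everywhere, so $v(x)=x^{o(1)}$. As $P(R>x)\le v(x)/x$, it follows that $ER^{1/2}<\infty$.

Let $g_z(x)$ be the sum over $r=1,\ldots,m$ of the expectation of $\phi(\widetilde\Upsilon_m)$ with its $r$th entry fixed at $x$, minus $mE\phi(\widetilde\Upsilon_m)$. Projecting long partial sums onto sums of functions of single observations shows that
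\[
\Gamma_z\ge E\,g_z(\widetilde X_1)\otimes g_z(\widetilde X_1).
\]
Let $\iota_rx\in\mathbb R^{md}$ have $x$ as its $r$th entry and zeros elsewhere, and put $\Phi(x)=\sum_r\phi(\iota_rx)$. By (\ref{kernel}),
\[
\|g_z(x)-\Phi(x)\|\le K_0:=2m^2ER^{1/2}\quad\text{for all }x\text{ and }z.
\]
The inner product in (\ref{kernel}) is non-negative for orthogonal vectors. Also, $|x-y|\le\max(|x|,|y|)$ if the angle between $x$ and $y$ is at most $\pi/3$. Hence
\begin{equation}\label{Phi}
\|\Phi(x)\|^2\ge|x|^a,\qquad \langle\Phi(x),\Phi(y)\rangle\ge\tfrac12\min(|x|,|y|)^a\ \text{ for such }x,y .
\end{equation}

Partition $\mathbb R^d\setminus\{0\}$ into $n_d<\infty$ cones of angular diameter at most $\pi/3$. By the Cauchy--Schwarz inequality, the probability that $R_1,R_2>y$ and that $X_1,X_2$ lie in one cone is at least $P(R>y)^2/n_d$. Thus $E\langle\Phi(\widetilde X_1),\Phi(\widetilde X_2)\rangle^2\ge v^2(z)/(4n_d)$.

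For an $H$-valued function $f$, the quantity $(E\langle f(\widetilde X_1),f(\widetilde X_2)\rangle^2)^{1/4}$ is the Schatten $4$-norm of the map $h\mapsto\langle f(\widetilde X_1),h\rangle$. It therefore satisfies the triangle inequality in $f$, and it is at most $\sup\|f\|$. Consequently
\[
\|\Gamma_z\|_{\HS}^{1/2}\ge(4n_d)^{-1/4}v(z)^{1/2}-K_0 .
\]
This proves the lower bound if $v$ is unbounded.

Suppose that $v$ is bounded. By dominated convergence, $g_z(\widetilde X_1)\to g_\infty(X_1)$ almost surely, where $g_\infty$ is defined without clipping. The function $g_\infty(x)-g_\infty(y)$ is continuous in $u$, and it equals $e^{iu_1'x}-e^{iu_1'y}$ at $u=(u_1',0,\ldots,0)'$. So $g_\infty$ is injective, and by (C1) the support of $g_\infty(X_1)$ contains a non-zero point. Fatou's lemma gives
\[
\liminf_{z\to\infty}\|\Gamma_z\|^2_{\HS}\ge E\langle g_\infty(X_1),g_\infty(X_2)\rangle^2>0 .
\]

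Finally, $(\tr\Gamma_z)^{1/2}\ge b^{1/2}-K_0$ by (\ref{Phi}), and $b\to\infty$ when $ER=\infty$. It remains to see that $v(z)=o(b)$. This is clear if $v$ is bounded. Otherwise (C2) gives $v^2(z)\le2b\sup_{y\le z}yP(R>y)=o(b\,v(z))$. \hfill$\Box$

\medskip
{\bf Proof of Theorem 1}. The function $z/v(z)$ is continuous and tends to infinity. For fixed $\varepsilon>0$ and large $T$, choose $z\ge1$ with $z/v(z)=\varepsilon T$. Then $TP(R>z)=\varepsilon^{-1}zP(R>z)/v(z)\to0$. Letting $\varepsilon$ decrease slowly gives (\ref{levels}).

Take $V=v(z_T)$ and $\mu=s_L^{1-2\gamma}\tr\Gamma$. With probability tending to one, clipping changes none of $X_1,\ldots,X_N$. For later use we keep all three series, with any $p$ satisfying (C3). Let $M_T^\sigma$ be the maximum for series $\sigma$, and put
\[
Z_T^\sigma=(M_T^\sigma-\mu)/V,\qquad Z_T^G=(M_T^G-\mu)/V .
\]

Let $\lambda=(\lambda_i)$ be the decreasing eigenvalues of $\Gamma/V$. For independent standard Brownian motions $B_i$,
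\[
\{\|W_T(s)\|^2-s\tr\Gamma\}/V=\mathcal Q_\lambda(s):=\sum_i\lambda_i\{B_i^2(s)-s\}.
\]
For any $\lambda\in\ell^2$, this is a martingale in the second Wiener chaos with variance $2s^2\|\lambda\|_2^2$. Doob's inequality on dyadic intervals gives
\begin{equation}\label{chaos}
E\sup_{0<s\le\eta}s^{-4\gamma}\mathcal Q_\lambda^2(s)\le K\|\lambda\|_2^2\,\eta^{2-4\gamma}.
\end{equation}
Moreover, its increments over intervals of length $h$ in $[0,1]$ have fourth moment at most $K\|\lambda\|_2^4h^2$. So the processes $s^{-2\gamma}\mathcal Q_\lambda(s)$ are tight in $C[0,s_L]$, and $Z_T^G$ is tight.

The deterministic term in Lemma A.3(c) increases with $t$. Round $t$ up to the next point of the grid $\lfloor iLT/k_0\rfloor$, $1\le i\le k_0$. The maximum over the grid then differs from the full maximum by at most $V$ times the largest oscillation of $\bar Q$ in a cell, plus $o_P(V)$. The same argument applies to $M_T^G$. Use Lemma A.4 on the grid, and then let $k_0\to\infty$ with the help of Lemma A.3(b). Along any subsequence on which $Z_T^G$ has a limit distribution function $\Psi$, we obtain
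\begin{equation}\label{joint}
(Z_T^0,Z_T^1,Z_T^2)\stackrel d\longrightarrow\Psi\otimes\Psi\otimes\Psi .
\end{equation}

We show that $\Psi$ is continuous. By Lemma 1, $\|\lambda\|_2$ is bounded away from zero. After passing to a further subsequence, there are two cases.

If $\sum_i\lambda_i\to\infty$, the drift forces the maximum to the end point, and $Z_T^G=s_L^{-2\gamma}\mathcal Q_\lambda(s_L)+o_P(1)$. By Carbery and Wright (2001), a quadratic polynomial of unit variance in Gaussian variables falls in an interval of length $\delta$ with probability at most $K\sqrt\delta$. Hence $\Psi$ is continuous.

If $\sum_i\lambda_i$ has a finite limit, then $\lambda_i=O(1/i)$ uniformly. We may therefore assume that $\lambda$ converges in $\ell^2$ to a summable sequence $\bar\lambda$ with $\bar\lambda_1>0$. By (\ref{chaos}), $\Psi$ is a translate of the law of
\[
\sup_{0<s\le s_L}s^{-2\gamma}\Big\{\bar\lambda_0s+\sum_{i\ge1}\bar\lambda_iB_i^2(s)\Big\}
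\]
for some $\bar\lambda_0\ge0$. Write $B_1(s)=s\xi+B^\circ(s)$, with $\xi$ standard normal and $B^\circ$ an independent Brownian bridge, and condition on everything except $\xi$. The supremum is a convex function of $\xi$. For each $\xi$ it is attained at some $s>0$, since the expression is non-negative and tends to zero as $s\to0$. At every point this convex function is thus touched from below by a strictly convex quadratic, so it is constant on no interval. It takes each value at most twice, and $\Psi$ is again continuous.

Every subsequence has a further subsequence on which (\ref{joint}) holds with $\Psi$ continuous. P\'olya's theorem completes the proof. \hfill$\Box$

\medskip
{\bf Proof of Theorem 2}. Assume (i), and work along a subsequence on which (\ref{joint}) holds. Let $\Psi_T(x)=P(Z_T^1\le x\mid X_1,\ldots,X_T)$. Then
\[
E\Psi_T(x)\to\Psi(x),\qquad E\Psi_T^2(x)=P(Z_T^1\le x,\,Z_T^2\le x)\to\Psi^2(x).
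\]
So $\Psi_T(x)\to\Psi(x)$ in probability. The convergence is uniform because $\Psi$ is continuous, and (ii) follows. Both $\Psi_T(Z_T^0)$ and $\Psi_T(Z_T^0-)$ are then asymptotically uniform on $(0,1)$. Since
\[
\{\Psi_T(Z_T^0-)>1-\alpha\}\subset\{M_T>\hat c_\alpha\}\subset\{\Psi_T(Z_T^0)\ge1-\alpha\},
\]
we obtain (iii).

Clearly (iii) implies (iv). Under (ii), for each $\delta\in(0,1-\alpha)$, the value $\hat c_\alpha$ is at least the $(1-\alpha-\delta)$-quantile of $M_T$ with probability tending to one. This also gives (iv). Finally, (iv) and Theorem 3 yield $c\varrho^+\le\alpha^{1-\beta}$ for all $\alpha$, so $\varrho^+=0$. \hfill$\Box$

\medskip
{\bf Proof of Theorem 3}. Put $r=1/\beta$ and $\delta=c_1\alpha^\beta$, where the constant $c_1\le1/A$ is chosen below. Let $y\to\infty$ along a sequence, and set
\[
V=v(y),\qquad T=\lfloor\delta y/V\rfloor,\qquad z=ATV,\qquad \mu=s_L^{1-2\gamma}\tr\Gamma_z .
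\]
Then $T\to\infty$ and $z\le A\delta y\le y$, so (\ref{standing}) holds. Moreover $NP(R>z)\le NV/z=1/10$.

Fix a position $i$ with $T<i\le N-m+1$. Let $X^\circ$ be the sample in which $X_i$ is replaced by an independent copy. It has the law of the original sample and is independent of $X_i$. Let
\[
S^\circ=\sum_jc_j(LT)\phi(\widetilde\Upsilon_j^\circ)=\sum_jc_j(LT)Y_j^\circ .
\]
Let $O$ be the change in the first sum when $\widetilde X_i^\circ$ is replaced by the unclipped $X_i$. For suitable constants $K_1,K_2,K_3$ and large $T$, each of the following events has probability at least $9/10$, given $X_i$.
\begin{enumerate}
\item No entry of $X^\circ$ is changed by clipping.
\item The critical value computed from the clipped training data is at most $\mu+K_1\alpha^{-\beta}V$.
\item $\|S^\circ\|^2/\{nq^2(L)\}\ge\mu-K_2V$.
\item $|\langle S^\circ,O\rangle|\le K_3(TV)^{1/2}\|O\|$.
\end{enumerate}
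The first claim was shown above, and the third follows from Lemma A.3(a),(c). The same lemma gives $P(\widetilde M_T^*>\mu+K_1\alpha^{-1/r}V)\le\alpha/10$ for large $T$. Markov's inequality, applied to the conditional probability given the training data, then gives the second claim.

For the fourth, $O$ depends only on $X_i$ and on the $X_j^\circ$ with $|j-i|<m$. At most $3m$ terms $c_j(LT)Y_j^\circ$ involve these variables, and their sum has norm at most $K\sqrt z\le K(TV)^{1/2}$. The rest of $S^\circ$ is centred and independent of $(X_i,O)$. By Lemma A.1 its covariance has operator norm at most $KTV$, so Chebyshev's inequality applies.

Suppose that all four events occur and that $R_i>y$. By (\ref{kernel}), $\|O-\Phi(X_i)\|\le K\sqrt z\le K(\delta y)^{1/2}$. If $c_1$ is small enough, (\ref{Phi}) gives $\|O\|^2\ge y/2$, and event 4 gives $2|\langle S^\circ,O\rangle|\le\|O\|^2/2$. On event 1, the sum in (\ref{detector}) at $t=LT$ equals $S^\circ+O$. Since $y/n\ge V/\delta$,
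\[
M_T\ge\frac{\|S^\circ\|^2+y/4}{nq^2(L)}\ge\mu-K_2V+\frac{\alpha^{-\beta}V}{4c_1q^2(L)}>\mu+K_1\alpha^{-\beta}V\ge\hat c_\alpha ,
\]
provided also that $4c_1q^2(L)(K_1+K_2)<1$. None of the restrictions on $c_1$ depends on $\alpha$ or on the law of the data.

On this event $X_i$ is the only observation with $R_i>y$. The events for different $i$ are therefore disjoint, and
\[
\pi_T(\alpha)\ge\tfrac35(LT-m+1)P(R>y)=\{1+o(1)\}\,\tfrac35Lc_1\alpha^\beta\,\frac{yP(R>y)}{v(y)} .
\]
A sequence of $y$ along which the last ratio tends to $\varrho^+$ gives the first assertion. For the second, use the continuity of $y/v(y)$ to choose, for every large $T$, a value $y\ge1$ with $\delta y/v(y)=T$. \hfill$\Box$

\medskip
{\bf Proof of Theorem 4}. Fix a unit vector $e\in\mathbb R^d$. We choose $0<y_1<y_2<\cdots$ recursively. Given $y_1,\ldots,y_{k-1}$, consider all $T$ with $m\le T\le k^2$. For each, consider all samples of length $N$ that have one entry $y_ke$, at a position after $T$, and all other entries in $\{y_1e,\ldots,y_{k-1}e\}$. There are finitely many such configurations, and in each of them $\hat c_T$ does not depend on $y_k$. When $y_ke$ arrives it belongs to exactly one window, so the detector at that time tends to infinity with $y_k$. Choose $y_k$ so large that $M_T>\hat c_T$ in all these configurations.

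Let $X_j=y_{\xi_j}e$, where the $\xi_j$ are i.i.d.\ with $P(\xi_j\ge k)=1/k$ for $k\ge1$. We have $\max_{j\le N}\xi_j\ge N^{3/4}$ with probability tending to one. The probability of a tie at such a value is at most $N^2\sum_{k\ge N^{3/4}}k^{-4}\to0$. So, with probability tending to one, the maximum is unique and at least $\sqrt T$. Given this event, its position is uniform on $\{1,\ldots,N\}$. An alarm occurs whenever that position exceeds $T$, which proves the first statement.

For the second, $\sum_j|c_j(t)|=2t$ and $q(\theta)\ge\theta$ give $M_T\le4mT^2\max_{j\le N}R_j$. By exchangeability, this maximum is attained in the training sample with probability at least $1/(L+1)$, and then there is no alarm. \hfill$\Box$

\section*{References}
\begin{list}{}{\leftmargin1.5em\itemindent-1.5em\itemsep0pt}
\item Arcones, M.A. and Gin\'e, E. (1992). On the bootstrap of $U$ and $V$ statistics. {\it Ann. Statist.} 20, 655--674.
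\item Athreya, K.B. (1987). Bootstrap of the mean in the infinite variance case. {\it Ann. Statist.} 15, 724--731.
\item Bahadur, R.R. and Savage, L.J. (1956). The nonexistence of certain statistical procedures in nonparametric problems. {\it Ann. Math. Statist.} 27, 1115--1122.
\item Boniece, B.C., Horv\'ath, L. and Trapani, L. (2026). Online detection of distributional changes for time series in metric spaces. arXiv:2608.26422.
\item Bourgain, J. and Tzafriri, L. (1987). Invertibility of ``large'' submatrices with applications to the geometry of Banach spaces and harmonic analysis. {\it Israel J. Math.} 57, 137--224.
\item B\"ucher, A. and Kojadinovic, I. (2019). A note on conditional versus joint unconditional weak convergence in bootstrap consistency results. {\it J. Theoret. Probab.} 32, 1145--1165.
\item Carbery, A. and Wright, J. (2001). Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\mathbb R^n$. {\it Math. Res. Lett.} 8, 233--248.
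\item Chu, C.-S.J., Stinchcombe, M. and White, H. (1996). Monitoring structural change. {\it Econometrica} 64, 1045--1065.
\item Cs\"org\H{o}, M. and Horv\'ath, L. (1988). On the distributions of $L_p$ norms of weighted uniform empirical and quantile processes. {\it Ann. Probab.} 16, 142--161.
\item del Barrio, E., Gin\'e, E. and Utzet, F. (2005). Asymptotics for $L_2$ functionals of the empirical quantile process, with applications to tests of fit based on weighted Wasserstein distances. {\it Bernoulli} 11, 131--189.
\item Gin\'e, E. and Zinn, J. (1989). Necessary conditions for the bootstrap of the mean. {\it Ann. Statist.} 17, 684--691.
\item Hall, P. (1990). Asymptotic properties of the bootstrap for heavy-tailed distributions. {\it Ann. Probab.} 18, 1342--1360.
\item Hoeffding, W. (1952). The large-sample power of tests based on permutations of observations. {\it Ann. Math. Statist.} 23, 169--192.
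\item Janson, S. (2004). Large deviations for sums of partly dependent random variables. {\it Random Structures Algorithms} 24, 234--248.
\item Lee, S., Meintanis, S.G. and Pretorius, C. (2019). Fourier-type monitoring procedures for strict stationarity. arXiv preprint, August 2019.
\item Leucht, A. and Neumann, M.H. (2013). Dependent wild bootstrap for degenerate $U$- and $V$-statistics. {\it J. Multivariate Anal.} 117, 257--280.
\item Matteson, D.S. and James, N.A. (2014). A nonparametric approach for multiple change point analysis of multivariate data. {\it J. Amer. Statist. Assoc.} 109, 334--345.
\item Pinelis, I. (1994). Optimum bounds for the distributions of martingales in Banach spaces. {\it Ann. Probab.} 22, 1679--1706.
\item Politis, D.N. and Romano, J.P. (1994). The stationary bootstrap. {\it J. Amer. Statist. Assoc.} 89, 1303--1313.
\item Politis, D.N. and White, H. (2004). Automatic block-length selection for the dependent bootstrap. {\it Econometric Rev.} 23, 53--70.
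\item R\"ollin, A. (2013). Stein's method in high dimensions with applications. {\it Ann. Inst. H. Poincar\'e Probab. Statist.} 49, 529--549.
\item Sz\'ekely, G.J. and Rizzo, M.L. (2005). Hierarchical clustering via joint between-within distances: extending Ward's minimum variance method. {\it J. Classification} 22, 151--183.
\item von Bahr, B. and Esseen, C.-G. (1965). Inequalities for the $r$th absolute moment of a sum of random variables, $1\le r\le2$. {\it Ann. Math. Statist.} 36, 299--303.
\item Zhang, Y., Kutta, T. and Shao, X. (2026). Online change-point monitoring for object-valued time series. arXiv:2609.10889.
\end{list}

\end{document}
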